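# The fixed points of random threshold networks with integer thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold networks in which a node keeps its state when its input equals the threshold serve as models of gene regulation. We study their fixed points for $N$ nodes, $K$ random inputs per node, unbiased couplings $\pm1$ and a fixed integer threshold, letting first $N$ and then $K$ tend to infinity. We prove that a typical network has $\exp[(1+o(1))N/\sqrt{\pi K}]$ fixed points. Apart from nearly silent states, their proportions of active nodes fill the interval $\frac12\pm(1+o(1))\sqrt{d^*}\,(\pi K)^{-1/4}$ with a parabolic entropy, where $d^*\approx0.210$ solves $\cos\pi d=1-d$. The annealed interval that Szejka, Mihaljev and Drossel proposed for the observed fixed points has a width of order $K^{-1/2}$ only, so for large $K$ it cannot contain all active fixed points. The mean number of fixed points also gives the wrong range, by a factor of about $1.54$.

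## I. Introduction

In a threshold model of gene regulation, each of $N$ genes is either active or silent, $\sigma_i\in\{1,0\}$. We give every node $K$ inputs, chosen independently and uniformly, with independent couplings $c_{ij}=\pm1$ of equal probability. With $S_i=\sum_jc_{ij}\sigma_j$, the update rule is

$$
\sigma_i(t+1)=\begin{cases}1,&S_i(t)>h,\\ 0,&S_i(t)<h,\\ \sigma_i(t),&S_i(t)=h.\end{cases}\tag{1}
$$

For $h=0$ this is the rule of the yeast cell-cycle model of Li et al. [1]. Writing $s_i=2\sigma_i-1$, a configuration is a fixed point exactly when $s_i(S_i-h)\ge0$ for all $i$.

Szejka, Mihaljev and Drossel [2] studied this ensemble with the annealed approximation [3], which predicts isolated stationary values for the proportion $b$ of active nodes. For integer $h$ their simulations showed a broad set of fixed points instead. They noted that every fixed point for the threshold $h\pm\frac12$ is also one for $h$, and they found all simulated values of $b$ between the annealed values for these two thresholds. For $K=1$ and $h=0$ they showed that these two values are the extreme ones. This leaves open how many fixed points there are in general, and how closely any theory can locate them.

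Later work on this model refined the annealed approximation [4] and described the dynamics exactly at finite times [5]. Marcus, Turner, Bunin and Derrida [6] computed two moments of the number of fixed points for several sparse Boolean models without the tie rule. These moments stay finite away from phase transitions, and the fixed points form clusters whose distance is a fixed point of the annealed distance map. For dense networks with self-couplings, mean-field and replica calculations predict exponentially many fixed points [7, 8].

Here we determine rigorously, for fixed integer $h$ and to leading order in large $K$, the number of fixed points of a typical network and their distribution over $b$. We make no claim about which of them are reached from random initial states.

## II. The fixed points

We always let $N\to\infty$ at fixed large $K$. "With high probability" (whp) and $O_K(\cdot)$ refer to this limit. The symbol $o(1)$ denotes a quantity that vanishes when $K\to\infty$ afterwards. Positive constants $c,C$ do not depend on $K$ or $N$. The probability that there are no repeated inputs or self-inputs is bounded below at fixed $K$, so all whp statements also hold when these are excluded.

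Put
$$
p=(\pi K)^{-1/2},\qquad \rho=\sqrt{d^*p}\approx0.344\,K^{-1/4},
$$
where $d^*\approx0.2102$ is the unique fixed point in $(0,1]$ of the concave map $D(d)=\pi^{-1}\arccos(1-d)$.

### A. The annealed prediction

We use the following local limit theorem [9]. Let $S$ be a sum of $n$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with a probability in $[\frac13,\frac23]$, and let $v$ be its variance. Then, uniformly as $n\to\infty$,
$$
P(S=x)=(2\pi v)^{-1/2}\big(e^{-x^2/2v}+o(1)\big),\qquad x\in\mathbb Z. \tag{2}
$$

For $b=\frac12+o(1)$, an input sum therefore takes each value $x=o(\sqrt K)$ with probability $(1+o(1))p$. The annealed equation $b=P(S>h\pm\frac12)$ gives $b=\frac12-(h\pm\frac12)p+o(p)$. The interval proposed in [2] thus has width $(1+o(1))p$.

The mean number of fixed points with a given $b$ is
$$
\binom N{bN}P(S\ge h)^{bN}P(S\le h)^{(1-b)N}. \tag{3}
$$
For $b=\frac12+y\rho$ with bounded $y$, this equals $\exp[(1-2d^*y^2+o(1))pN]$. It is exponentially large up to $|y|=(2d^*)^{-1/2}\approx1.54$.

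### B. The quenched result

**Theorem.** *Fix an integer $h$ and $0<\varepsilon<1$. For every sufficiently large fixed $K$, the following statements hold whp.*

*(a) Every fixed point has either $b\le K^{-9/10}$ or $|b-\frac12|\le(1+\varepsilon)\rho$.*

*(b) For all $|y|\le1-\varepsilon$, the number $\mathcal N(y)$ of fixed points with $|b-\frac12-y\rho|\le1/K$ satisfies*
$$
\left|\frac{\ln\mathcal N(y)}{pN}-(1-y^2)\right|\le\varepsilon .
$$

*(c) The total number of fixed points lies between $e^{(1-\varepsilon)pN}$ and $e^{(1+\varepsilon)pN}$.*

We first count the fixed points of a more symmetric network, and then turn it into the original one by replacing one input at a time. The main difficulty is that a single node could destroy almost all fixed points. Lemma 3 controls this by means of the tie rule.

Several tools have known origins. Lemma 1 and Eq. (11) adapt pair calculations of the kind made in [6]. Lemma 2 is a sparse analogue of the estimates for adding one constraint to a perceptron [10, 11]. Regularizing $\ln Z$ by adding a constant to $Z$ appears in [12]. Section IV B is a random energy model calculation [13], and the replacement of inputs is Lindeberg's method [14]. We prove all the versions that we need.

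## III. Auxiliary networks

### A. Definitions

Fix $|y|\le1-\varepsilon$ and put $b_0=\frac12+y\rho$. Let $b(\sigma)$ be the proportion of 1s and $d=d(\sigma,\sigma')$ the normalized Hamming distance.

A *term* is a random function $\Delta(\sigma)\in\{0,\pm1\}$ of one of two types. Below, $j,j'$ are uniform nodes and $c_1,c_2$ are uniform signs, all independent.

- Type I: $\Delta=c_1\sigma_j$, as in the original network.
- Type II: $\Delta=(c_1s_j+c_2s_{j'})/2$ with probability $\frac12$, $\Delta=c_1$ with probability $b_0-\frac14$, and $\Delta=0$ otherwise.

For both types, the functions $\Delta$ and $-\Delta$ have the same law, and
$$
E\,\Delta(\sigma)\Delta(\sigma')=\begin{cases}\frac12\big(b(\sigma)+b(\sigma')\big)-\frac d2&\text{(type I)},\\ b_0-\frac d2&\text{(type II)}.\end{cases}\tag{4}
$$
For type II, the law of $(\Delta(\sigma),\Delta(\sigma'))$ depends only on $d$.

Each node $i$ has a *row* of $K$ terms with sum $S_i$, and all terms are independent. An occurrence of $j$ in row $i$ is a *link* from $j$ to $i$. Flipping $\sigma_j$ changes $S_i$ by at most the number of such links. A row contains $r$ links with prescribed sources with probability at most $(2K/N)^r$.

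Each node also has an integer threshold $h_i$ with $|h_i|\le|h|$, and a tie weight $t_i\in\{\frac12,1\}$. Its *margin* is $m_i=s_i(S_i-h_i)$. A *solution* is a configuration with all $m_i\ge0$. Define
$$
w_i=\mathbf 1\{m_i>0\}+t_i\mathbf 1\{m_i=0\},\quad W=\omega\prod_iw_i,\quad Z=\sum_\sigma W(\sigma),\quad f=\ln(Z+z).
$$
We use two families of systems.

- $(\mathrm T_n)$: all terms have type II and all $h_i=0$. We set $t_i=1$ for $i\le n$ and $t_i=\frac12$ otherwise, $\omega=1$, and $z=z_n=e^{np-Np/8}$. Let $\Omega$ be the set of all configurations.
- $(\mathrm P)$: types and thresholds are prescribed arbitrarily, and all $t_i=1$. We set $\omega=e^{-K^2N|b(\sigma)-b_0|}$ and $z=e^{NK^{-3/4}}$. Let $\Omega=\{|b-\frac12|\le K^{-1/5}\}$.

All estimates below are uniform over these systems. In $(\mathrm P)$,
$$
\sum_{\sigma:\ |b(\sigma)-b_0|>K^{-2}}\omega(\sigma)\le(2/e)^N. \tag{5}
$$

For a tuple of configurations, let $\mathbf x_i$ be the column of their states at node $i$, and $\mathbf S_i$ the column of their input sums. The law of $\mathbf S_i$ depends on the tuple only through its *profile*, the empirical distribution of the columns of states. There are polynomially many profiles. For any functions $u_i\ge0$, independence of the rows gives
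$$
E\sum_{\text{tuples with a given profile}}\ \prod_iu_i(\mathbf x_i,\mathbf S_i)\le\prod_iE\sum_{\mathbf x}u_i(\mathbf x,\mathbf S_i). \tag{6}
$$
We call a column $\mathbf x$ *allowed* if all its margins are nonnegative. If $r$ entries of $\mathbf S_i$ equal $h_i$, there are $2^r$ allowed columns.

### B. The distance between solutions

**Lemma 1.** *There is $\eta=\eta(K)\to0$ such that the following holds, except with probability exponentially small in $N$. Any two configurations in $\Omega$ whose margins are nonnegative outside a common set of at most $N^{2/3}$ nodes have $d\le K^{-9/10}$ or $|d-d^*|\le\eta$.*

*Proof.* Fix a profile with distance $d$. Let $D_i$ be the probability that the two sums $S_i,S_i'$ lie strictly on opposite sides of $h_i$, and let $\bar D$ be the average of the $D_i$. In (6), give allowed columns the weight $e^{\theta\mathbf 1\{x\ne x'\}}$, where $|\theta|\le1$. Ties have probability $O(p)$. The exceptional nodes and their choice contribute a factor subexponential in $N$. The expected number of pairs is therefore at most
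$$
\exp\big(N[Cp+(e^\theta-1)\bar D-\theta d]\big). \tag{7}
$$

We claim that $D_i\ge c\sqrt d$ for $K^{-9/10}\le d\le\frac1{10}$. Call a term *split* if it differs on the two configurations. By (4), this has probability at most $d$, and $S_i-S_i'$ has variance $Kd$. By the central limit theorem and Chebyshev's inequality, the following three events occur together with probability at least $\frac1{10}$:

- $S_i-S_i'\ge\frac12\sqrt{Kd}$;
- the split terms contribute at most $\sqrt K$ to $S_i$ in modulus;
- at most $K/2$ terms are split.

Given the split terms, (2) applies to the sum of the others. At least $\frac12\sqrt{Kd}-1$ values of that sum give $S_i>h_i>S_i'$ and have probability at least $c/\sqrt K$ each. This proves the claim. With $\theta=-1$, the exponent in (7) is now negative for $K^{-9/10}\le d\le d_1$, where $d_1>0$ is a small constant.

For $d\ge d_1$, the two sums have correlation $1-d+o(1)$. The central limit theorem gives $\bar D=D(d)+o(1)$ uniformly. Outside any fixed neighbourhood of $d^*$, the difference $D(d)-d$ is bounded away from zero, so a small $\theta$ of the opposite sign makes the exponent negative. ∎

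We call a pair *typical* if it lies in $\Omega^2$ and $|d-d^*|\le\eta$. On a typical pair, a term of either type takes each of the values $(0,0),(1,0),(0,1)$ with probability at least $c$. Hence
$$
\big|Ee^{\mathrm i\theta\Delta(\sigma)+\mathrm i\theta'\Delta(\sigma')}\big|\le e^{-c(\theta^2+\theta'^2)}\quad\text{on }[-\pi,\pi]^2. \tag{8}
$$
A measure $\nu$ of total mass $\nu(1)\le1$ is *spread* if $\nu\otimes\nu$ gives mass at most $1/N$ to the pairs that are not typical.

Let $\mathcal E$ be the event that

- the conclusion of Lemma 1 holds;
- no node has more than $\sqrt N$ outgoing links;
- after deleting any set of at most $N^{2/3}$ factors $w_i$, every configuration has weight at most $ze^{-NK^{-3/4}}$.

The last condition is automatic in $(\mathrm P)$. In $(\mathrm T_n)$ we have $E\sum_\sigma W^2=(1+p')^n(1-p'/2)^{N-n}$, where $p'=P(S_i=0)=(1+o(1))p$. Summing over all deletions multiplies this by a subexponential factor. Markov's inequality then bounds all weights by $\exp[\frac34np-\frac14Np+o(pN)]$, except with exponentially small probability, and this suffices. The second condition follows from a binomial tail bound. Thus $P(\mathcal E^c)\le N^{-3}$.

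Let $W'\ge0$ be bounded above by the weight function with at most $N^{2/3}$ factors deleted. A ball of radius $K^{-9/10}$ contains at most $e^{NK^{-4/5}}$ configurations. Together with (5), this shows that
$$
\text{on }\mathcal E,\text{ the measure }\ \frac{W'}{z+\sum_\sigma W'(\sigma)}\ \text{ is spread.} \tag{9}
$$

### C. The cost of one node

**Lemma 2.** *There is a constant $L$ with the following property. Let $\nu$ be a fixed spread measure, $k$ a node, and $S$ a sum of $K-1$ independent terms. With probability at least $1-K^{-20}$,*
$$
1-\nu(1)+\nu(s_kS\ge|h|+2)\ge K^{-L}.
$$

*Proof.* We may assume $\nu(1)\ge\frac12$ and, by the symmetry of $S$, that $\nu(s_k=1)\ge\frac14$. Let $\nu_0$ be the normalized restriction of $\nu$ to $\{s_k=1\}$. Divide $S$ into $T=\lceil C_1\ln K\rceil$ block sums $U_1,\dots,U_T$, each with between $n$ and $2n$ terms, where $n=\lfloor(K-1)/T\rfloor$.

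Recursively, let $q_t$ be the largest integer with $\nu_{t-1}(U_t\ge q_t)\ge\frac14$, and let $\nu_t$ be $\nu_{t-1}$ conditioned on this set. Then $\nu_0(S\ge\sum_tq_t)\ge4^{-T}$.

Condition on the blocks before $t$, and define $q_t'$ in the same way from $-U_t$. It has the same law as $q_t$. The set $\{-q_t'\le U_t\le q_t\}$ has $\nu_{t-1}$-mass above $\frac12$, so in particular $q_t+q_t'\ge0$.

For a typical pair and small $c$, the central limit theorem gives $P(|U_t(\sigma)-U_t(\sigma')|\le c\sqrt n)\le\frac1{10}$. The other pairs have mass $O_K(1/N)$. If $q_t+q_t'\le c\sqrt n$, then pairs of total mass at least $\frac14$ have such a small difference. By Markov's inequality this has probability at most $\frac12$. Hence $Eq_t\ge c\sqrt n/4$.

Moreover, $\nu_{t-1}(|U_t|\ge|q_t|)\ge\frac14$. The inequalities of Markov and Hoeffding give $P(|q_t|\ge x)\le8e^{-x^2/4n}$. For a small constant $\theta>0$, the conditional mean of $e^{-\theta q_t/\sqrt n}$ is therefore at most $e^{-c'}$ with $c'>0$. It follows that
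$$
P\Big(\sum_tq_t\le\sqrt n\Big)\le e^{\theta-c'T}\le K^{-20}
$$
for large $C_1$. Since $\sqrt n\ge|h|+2$, it remains to choose $L$ with $4^{-T-1}\ge K^{-L}$. ∎

Let $f^{(k)}$ be the value of $f$ when the factor $w_k$ is deleted, and put $X_k=f^{(k)}-f$. We always have $0\le X_k\le N$.

**Lemma 3.** *We have $EX_k^2\le CK^6$ and $\operatorname{Var}f\le CK^6N$.*

*Proof.* Since $f^{(k)}$ does not depend on row $k$, the second bound follows from the first by the Efron–Stein inequality. For the first, we construct a small set $A\ni k$ whose states can be changed without disturbing the other nodes.

*The exploration.* We keep a list of nodes whose factors are permanently deleted, starting with $k_1=k$. For $a=1,2,\dots$, as long as the list has an $a$-th entry, take all unlisted nodes with a link from $k_a$. Delete their current factors, and then examine these nodes in increasing order.

When $l$ is examined, let $\tilde w_l$ be the minimum of $w_l$ over the states of $k_1,\dots,k_a$. Insert $\tilde w_l$ if $l$ has only one link from $\{k_1,\dots,k_a\}$ and the insertion multiplies $z$ plus the total weight by at least $K^{-L}$. Otherwise append $l$ to the list, with parent $k_a$.

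We abort if the list reaches length $\lceil\ln N\rceil$. Let $A$ be the final list. The exploration *succeeds* if $\mathcal E$ holds, it is not aborted, and there is at most one link inside $A$ besides the $|A|-1$ parent links.

*The cost in case of success.* Fix any states outside $A$, and run the dynamics (1) inside $A$ with the thresholds $h_i$. A node that changes on the resulting cycle must see both $S_i\ge h_i+1$ and $S_i\le h_i-1$. It therefore has at least two links from changing nodes. If $r\ge1$ nodes change, they span at least $2r$ links, of which at most $r-1$ are parent links. This contradicts success. So there are states on $A$ that make all margins in $A$ nonnegative.

The final factors outside $A$ do not depend on the states in $A$, and they are bounded by the original ones. A flip changes $\omega$ by a factor of at most $e^{K^2}$, and $t_i\ge\frac12$. If $Z'$ is the final total weight, we obtain $Z\ge(4e^{K^2})^{-|A|}Z'$.

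Let $R$ be the number of links leaving $A$. No node is inserted twice, so there are at most $|A|+R$ insertions. Deletions do not decrease the total weight. Hence
$$
X_k\le2K^2(|A|+R). \tag{10}
$$

*The size of the list.* A *witness* of length $n$ consists of distinct nodes $k_1=k,k_2,\dots,k_n$ and parent indices $a_2\le\dots\le a_n$ with $a_r<r$. There are at most $(4N)^{n-1}$ witnesses. If the list starts with a given witness, the weight function at the moment when $k_r$ is appended is as follows.

- The factors of $k_1,\dots,k_r$ are deleted.
- So are those of the nodes $i>k_r$ with a link from $k_{a_r}$.
- Every other factor is replaced by its minimum over the states of $k_1,\dots,k_{a_r}$.

This description makes sense for any witness, and it involves only rows outside $\{k_1,\dots,k_r\}$. Let $\nu_r$ be this weight function, normalized as in (9).

Let $E_r$ be the event that row $k_r$ has a link from $k_{a_r}$ and one of two things happens. Either the row has a second link from $\{k_1,\dots,k_{a_r}\}$, or $\nu_r$ is spread and the $K-1$ terms not containing the first link violate the inequality of Lemma 2. If that inequality holds and there is no second link, the insertion is accepted. By (9), on $\mathcal E$ the witness can therefore occur only if $E_2,\dots,E_n$ all occur.

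For $n\le\lceil\ln N\rceil$, the probability of $E_r$ given all rows except row $k_r$ is at most
$$
\frac{2K}{N}K^{-20}+n\Big(\frac{2K}{N}\Big)^2\le\frac1{KN}.
$$
The event $E_r$ does not depend on the rows $k_1,\dots,k_{r-1}$. We can thus integrate over the rows $k_2,k_3,\dots,k_n$ in this order. Given all rows outside the witness, the events occur together with probability at most $(KN)^{-(n-1)}$.

The outside rows determine the number $R$ of links leaving the witness, and $E(n+R)^2\le CK^2n^2$. By (10), success contributes at most $\sum_n(4/K)^{n-1}CK^6n^2\le CK^6$ to $EX_k^2$.

*Failure.* By the same bound, abortion on $\mathcal E$ has probability at most $N^{-3}$. Two additional links inside a witness can be specified in at most $n^4$ ways. For each row receiving such a link, replace $E_r$ by the event that it contains its specified links, including its parent link if it has one. This multiplies our probability bound by at most $16K^6/N^2$. Summing over witnesses shows that failure has probability at most $CK^6/N^2$. Since $X_k\le N$, the proof is complete. ∎

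### D. The distribution of the margins

Put $\ell=\lfloor K^{0.49}\rfloor$. Let $\nu$ be a fixed spread measure, and compute $m_k$ and $w_k$ from a sum of $K-1$ or $K$ independent terms. For a fixed function $\phi$ with $|\phi|\le1$, define
$$
Y=1-\nu(1)+\nu(w_k),\qquad a_\phi(x)=\nu\big(\phi\,\mathbf 1\{m_k=x\}\big).
$$

**Lemma 4.** *For every constant $M$ there is a constant $C$ such that, with probability at least $1-K^{-M}$, either $Y<K^{-L}$ or*
$$
|a_\phi(x)|\le\frac{CY}{\ell},\qquad|a_\phi(x+1)-a_\phi(x)|\le\frac{CY}{\ell^2}\qquad\text{for all integers }|x|\le\ell/2 .
$$

*Proof.* Let $\Psi(x)=\nu(\phi\,\mathbf 1\{m_k\ge x\})$. Its forward difference is $\nabla\Psi=-a_\phi$. Write $(\nabla^r\Psi(x))^2$ as an integral over pairs of configurations. Fourier inversion and (8) give
$$
E(\nabla^r\Psi(x))^2\le\iint|\theta\theta'|^{r-1}e^{-cK(\theta^2+\theta'^2)}\,d\theta\,d\theta'+\frac{4^r}N\le C_rK^{-r}.
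$$

Let $\Pi$ be the polynomial of degree less than $r$ that agrees with $\Psi$ at $-\ell,\dots,-\ell+r-1$. Summing $r$ times gives
$$
\max_{|x|\le\ell}|\Psi(x)-\Pi(x)|\le(2\ell+1)^{r-1}\sum_{|x|\le\ell}|\nabla^r\Psi(x)| .
$$
The mean of the right side is at most $C_rK^{-r/100}$. For a large constant $r$, the left side is therefore at most $K^{-L-2}$ with probability at least $1-K^{-M}$.

For $x\ge1$ we have $|\Psi(x)|\le Y$. If $Y\ge K^{-L}$, it follows that $|\Pi|\le2Y$ at the $r$ points $j\lfloor\ell/r\rfloor$, $1\le j\le r$. Lagrange interpolation at these points gives $|\Pi'|\le CY/\ell$ and $|\Pi''|\le CY/\ell^2$ on $[-\ell,\ell]$. As $K^{-L-2}\le Y/\ell^2$, the same bounds hold for the first two differences of $\Psi$. ∎

From now on, $\nu$ is the weight function with $w_k$ deleted, normalized as in (9). It is independent of row $k$, and it is spread with probability at least $1-N^{-3}$. For the full row we have $\ln Y=-X_k$. By Lemma 3 and the Cauchy–Schwarz inequality, an event of probability $O(K^{-20})$ contributes $O(K^{-7})$ to $EX_k$.

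**Lemma 5.** *Suppose that all terms have type II, and that $k$ lies in a set $J$ of at least $K^{-1/20}N$ nodes with the same $h_i$ and $t_i$. Let $\chi=E[Z/(Z+z)]$, and keep $z$ fixed.*

*(i) Raising $t_k$ from $\frac12$ to $1$ increases $Ef$ by at least $(\chi-o(1))p$.*

*(ii) Within the family $(\mathrm P)$, changing $h_k$ by one changes $Ef$ by $o(p)$. Without the assumption on $J$, the change is $O(1/\ell)$.*

*Proof.* Let $n=\lfloor K^{1/4}\rfloor$, and let $V_\pm(\sigma)$ count the nodes $i\in J$ with $1\le\pm(S_i-h_i)\le n$. By (2) and (6), for $|\theta|\le1$,
$$
E\sum_{\text{solutions}}e^{\theta V_\pm}\le\exp\big[CpN+(e^\theta-1)(1+o(1))np|J|\big].
$$
Since $pN=o(np|J|)$, Markov's inequality with small $\theta$ of either sign shows that whp every solution has $V_\pm=(1+o(1))np|J|$.

Write $a_\pm$ for $a_\phi$ with $\phi=\mathbf 1\{s_k=\pm1\}$. The nodes of $J$ are exchangeable, so
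$$
E\sum_{x=1}^n\frac{a_\pm(x)}Y=E\,\frac{\sum_\sigma W(\sigma)V_\pm(\sigma)}{|J|\,(Z+z)}=(\chi+o(1))np .
$$
The sum on the left is at most $1$.

By Lemmas 2 and 4, the bounds of Lemma 4 hold for $a_+$ and $a_-$ on an event $G$ of probability $1-O(K^{-20})$. On $G$, the ratio $a_\pm(x)/Y$ varies by at most $Cn/\ell^2=o(p)$ for $-1\le x\le n$. Hence
$$
E[\mathbf 1_G\,a_\pm(x)/Y]=(\chi+o(1))p\qquad\text{for }x=-1,0 .
$$

Raising $t_k$ adds $\frac12(a_+(0)+a_-(0))$ to $Y$. Changing $h_k$ by $\pm1$ adds $a_\mp(-1)-a_\pm(0)$. On $G$ the relative change of $Y$ is $O(1/\ell)$, and it equals the change of $\ln Y$ up to $O(\ell^{-2})$. The contribution of $G^c$ is nonnegative in (i) and $O(K^{-7})$ in (ii). All claims follow. ∎

## IV. The proportion of 0s and 1s

### A. The number of solutions for $h=0$

In $(\mathrm T_0)$ we have $w_i=\frac12(1+s_i\operatorname{sgn}S_i)$, so $EZ=1$. For two configurations at distance $j/N$, put $q_j=\frac12(1-E\operatorname{sgn}S_i\operatorname{sgn}S_i')$. Then
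$$
EZ^2=\sum_{j=0}^N\binom Njq_j^{\,j}(1-q_j)^{N-j}\le\sum_{j=0}^N\frac C{\sqrt{1+\min(j,N-j)}}\le C\sqrt N. \tag{11}
$$
The Paley–Zygmund inequality gives $P(Z\ge\frac12)\ge cN^{-1/2}$. By Lemma 3, $P(|f-Ef|\ge N^{0.8})=O_K(N^{-0.6})$, which is smaller. Writing $F_n$ for $Ef$ in $(\mathrm T_n)$, we conclude that $F_0\ge-N^{0.9}$.

Suppose that $n\le(1-K^{-1/20})N$ and $F_n\ge0.99np-N^{0.9}$. Then $F_n-\ln z_n\ge Np/10$, and Lemma 3 gives $\chi=1-O_K(1/N)$. By Lemma 5(i) and $z_{n+1}>z_n$,
$$
F_{n+1}\ge F_n+(1-o(1))p .
$$
By induction, $F_n\ge(1-o(1))pN$ for $n=\lfloor(1-K^{-1/20})N\rfloor$. Here $Z$ is at most the number of solutions, and $\ln z_n\le\frac78pN$. Lemma 3 now shows that the type II network with threshold $0$ has whp at least $e^{(1-o(1))pN}$ solutions.

### B. Solutions with $b\approx b_0$

This network has a gauge symmetry. Given $\xi\in\{\pm1\}^N$, multiply the sign of each link $j\to i$ by $\xi_i\xi_j$, and each constant term of row $i$ by $\xi_i$. The law of the network is unchanged, and each solution $s$ becomes $(\xi_is_i)_i$. We may therefore apply an independent uniform $\xi$. The image of $s$ has $b=\frac12+\xi\cdot s/2N$.

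By Section IV A and Lemma 1, we can whp select greedily a set $\mathcal F$ of at least $e^{(1-o(1))pN}$ solutions in which all distinct pairs are typical. Fix $\mathcal F$. In the following calculation, expectations are over $\xi$.

Let $\Lambda=K^{-1/5}$ and $\psi(u)=\Lambda\int_0^u\tanh(K^3v)\,dv$. For a real parameter $\gamma$, put
$$
u(s)=\frac{\xi\cdot s}N-\gamma,\qquad Q=\sum_{s\in\mathcal F}e^{-N\psi(u(s))},\qquad\mu(s)=\frac{e^{-N\psi(u(s))}}{Q+N}.
$$
Further, let $g=\psi'(u)$, $V=E\mu(g^2)$ and $\Phi(\gamma)=N^{-1}E\ln(Q+N)$. Then $|\Phi'|=|E\mu(g)|\le\sqrt V$. Since $E|\xi\cdot s|\le\sqrt N$, Jensen's inequality gives $\Phi(0)\ge(1-o(1))p$.

To bound $V$, treat $\xi_i$ as a variable in $[-1,1]$. Then
$$
\partial_{\xi_i}\mu(s_ig)=-\mu(g^2)+\mu(s_ig)^2+O_K(1/N).
$$
Over this interval, the atoms of $\mu$ vary by a factor of at most $e^{4\Lambda}$, and $g$ varies by $O_K(1/N)$. Integrating over the interval and averaging gives
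$$
E[\xi_i\mu(s_ig)]=-V+E[\mu(s_ig)^2]+O(\Lambda)V+O_K(1/N).
$$

We average over $i$. Distinct points of $\mathcal F$ have $s\cdot s'/N=1-2d^*+o(1)>0$, and the atoms of $\mu$ are at most $1/N$. Since $\mu(|g|)^2\le\mu(g^2)$, we obtain
$$
E\mu\big((u+\gamma)g\big)\le-(2d^*-o(1))V+O_K(1/N).
$$
The left side is at least $-|\gamma|\sqrt V$, because $ug\ge0$. Hence $\sqrt V\le(1+o(1))|\gamma|/(2d^*)+O_K(N^{-1/2})$. Integrating up to $\gamma=2y\rho$ yields
$$
\Phi(2y\rho)\ge(1-o(1))p-(1+o(1))\frac{y^2\rho^2}{d^*}=(1-y^2-o(1))p .
$$

Each $\xi_i$ changes $\ln(Q+N)$ by at most $2\Lambda$. By the bounded differences inequality, whp $Q\ge e^{(1-y^2-o(1))pN}$ at this value of $\gamma$. Also,
$$
E\mu(|u|>K^{-3})\le CV/\Lambda^2=o(1).
$$
With probability $1-o(1)$, at least $Q/2$ points of $\mathcal F$ therefore have $|u|\le K^{-3}$. Their images have $|b-b_0|\le K^{-3}$, and hence $\omega\ge e^{-N/K}$ in $(\mathrm P)$. By Lemma 3,
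$$
Ef\ge(1-y^2-o(1))pN \tag{12}
$$
for the system in $(\mathrm P)$ with type II terms and thresholds $0$.

### C. $h\ne0$

We move the thresholds to $h$ in $|h|$ sweeps, changing one node at a time by one unit. In Lemma 5(ii) we take for $J$ the nodes not yet changed in the current sweep. The last $K^{-1/20}N$ nodes of a sweep cost $O(1/\ell)$ each, and the others cost $o(p)$ each. As $K^{-1/20}/\ell=o(p)$, the bound (12) remains valid.

### D. Return to the original network

We now replace the $NK$ terms, one by one, by terms of type I. Let $\Delta$ be the term to be replaced, in row $k$. Compute $m_k$, $Y$ and $a_\phi$ from the other $K-1$ terms, and put $\delta=s_k\Delta$. Checking the three possible values of $\delta$ gives $e^{-X_k}=Y(1+\alpha+\beta)$, where
$$
\alpha=\frac{a_\delta(-1)+a_\delta(0)}{2Y},\qquad\beta=\frac{a_{\delta^2}(-1)-a_{\delta^2}(0)}{2Y}.
$$

Let $G$ be the event that $\nu$ is spread and the inequality of Lemma 2 holds. It is independent of $\Delta$, and its complement contributes $O(K^{-7})$ to $EX_k$ for either type. On $G$, both $Y$ and $e^{-X_k}$ lie in $[K^{-L},1]$, and $|\alpha|,|\beta|\le K^L$.

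Apply Lemma 4 conditionally on $\Delta$, with $M=4L+20$ and $\phi=\delta,\delta^2,1$. On $G$, except with probability $3K^{-M}$, we have $\alpha=O(1/\ell)$, $\beta=O(1/\ell^2)$, and $a_1(x)\le Y$ for $x=-1,0$. Hence
$$
E[\mathbf 1_G\ln(1+\alpha+\beta)]=E\Big[\mathbf 1_G\Big(\alpha+\beta-\frac{\alpha^2}2-\alpha\beta+\frac{\alpha^3}3\Big)\Big]+O(\ell^{-4}).
$$

The terms $\alpha$, $\alpha\beta$ and $\alpha^3$ are odd in $\Delta$ and have mean zero. The means of $\beta$ and $\alpha^2$ over $\Delta$ depend on its type only through the covariance (4). By (5), the two covariances differ by at most $K^{-2}$, apart from configurations of exponentially small $\nu$-mass. Using the bound on $a_1$, we see that $E[\mathbf 1_G\beta]$ and $E[\mathbf 1_G\alpha^2]$ change by $O(K^{-2})$.

Each replacement thus changes $Ef$ by $O(\ell^{-4})$. The total change is $O(NK^{-0.96})=o(pN)$, so (12) holds for the original network. There $W\le1$ and $\ln z=o(pN)$. Lemma 3 and (5) show that whp
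$$
\#\{\text{fixed points with }|b-b_0|\le K^{-2}\}\ge e^{(1-y^2-o(1))pN}. \tag{13}
$$
Applying this to a finite grid of values $b_0$ with spacing at most $K^{-2}$ proves the lower bounds in (b) and (c).

### E. The upper bound

We first exclude values of $b$ far from $\frac12$. Conditioning on the number of active inputs shows that $\max_xP(S=x)\le C/\sqrt{Kb}$. By the symmetry of $S$, expression (3) is at most
$$
\exp\big(N[-2(b-\tfrac12)^2+C/\sqrt{Kb}\,]\big).
$$
So whp every fixed point with $b>K^{-9/10}$ lies in $\Omega=\{|b-\frac12|\le K^{-1/5}\}$.

Inside $\Omega$ the mean (3) is too large. We count each fixed point together with $n$ reference fixed points, where $n$ is a large constant. Let $\sigma^0\in\Omega$ be any fixed point. By (13) with $y=0$ and Lemma 1, it can whp be extended in at least $e^{(n-o(1))pN}$ ways to a tuple $(\sigma^0,\dots,\sigma^n)$ of fixed points such that all pairs are typical and $|b(\sigma^a)-\frac12|\le K^{-2}$ for $a\ge1$.

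Fix the profile of such a tuple, and write $b(\sigma^0)=\frac12+y\rho$, where $y$ is now unrestricted. For a column $\mathbf x$, let
$$
\tau(\mathbf x)=x^0-\frac1n\sum_{a=1}^nx^a,\qquad\text{so that}\qquad\sum_i\tau(\mathbf x_i)=N\big(y\rho+O(K^{-2})\big).
$$
Summing over the allowed columns at one node, we have
$$
E\sum1=1+(n+1)p+o(p),\qquad E\sum\tau=O(p),\qquad E\sum\tau^2=\frac{d^*}2\Big(1+\frac1n\Big)+o(1).
$$
The first relation holds because two simultaneous ties have probability $O(1/K)$ by (8). The second holds because each sum exceeds $h$ with probability $\frac12+O(p)$. For the third, any two sums lie on opposite sides of $h$ with probability $D(d^*)+o(1)=d^*+o(1)$, and
$$
2(x^0-x^a)(x^0-x^{a'})=(x^0-x^a)^2+(x^0-x^{a'})^2-(x^a-x^{a'})^2 .
$$

Let $v$ be the point of $[-2,2]$ nearest to $y$. In (6), give allowed columns the weight $e^{\theta\tau}$ with $\theta=2v\sqrt{p/d^*}$. The expected number of tuples of fixed points with this profile is then at most
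$$
\exp\big(pN[\,n+1+v^2(1+1/n)-2vy+o(1)\,]\big).
$$
We apply Markov's inequality to all profiles and divide by the number of extensions. Whp, simultaneously for all $y$, the number of fixed points in $\Omega$ with $b=\frac12+y\rho$ is at most
$$
\exp\big(pN[\,1-\min(y^2,4)+4/n+o(1)\,]\big).
$$
Take $n>8/\varepsilon$. For $|y|>1+\varepsilon$ the bound is below $1$, which proves (a). Summing over the possible values of $b$ gives the upper bound in (b). At most $e^{NK^{-4/5}}=e^{o(pN)}$ configurations have $b\le K^{-9/10}$, so the upper bound in (c) follows as well. ∎

## V. Discussion

For a fixed integer threshold and large $K$, we have found the leading order of the entropy of the fixed points and of the range of their activities. Any interval that contains the activities of all fixed points with $b>K^{-9/10}$ must have half-width at least $(1-o(1))\rho$, and $(1+o(1))\rho$ suffices. This exceeds the half-width of the interval in [2] by a factor of order $K^{1/4}$. The constant involves $d^*$, the stationary distance between two configurations in the annealed approximation. A calculation with a single configuration, such as (3), misses it.

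The theorem does not contradict the simulations in [2], which sample only fixed points reached from random initial states. Our proof gives no practical value for the smallest admissible $K$. It concerns networks whose annealed sensitivity $\lambda\approx Kp/2$ is large, deep inside the region classified as chaotic in [2].

Szejka, Mihaljev and Drossel ended by asking whether the minor fixed points of the yeast model are artefacts of the tie rule. A network with eleven nodes is outside the scope of our theorem. In large random networks with many inputs, however, the rule alone produces exponentially many fixed points. For a non-integer threshold, (3) is a binomial probability, so the mean number of fixed points is at most $N+1$.

The mechanism identified in [2], the flipping of single tied nodes, accounts for a vanishing part of this entropy. By Lemma 1 and part (a) of the theorem, a family of fixed points connected by single flips has whp at most $e^{NK^{-4/5}}$ members. Nearly all of the entropy comes from distinct families, which differ from each other on about 21% of the nodes.
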